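# Corralling Is Optimal for Every Band: A Direct-Sum Theorem for Bandit Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A master that combines bandit algorithms knows nothing about the problems they solve. We ask whether a learner who knows those problems completely can do better. For unrelated problems and an adaptive adversary, we show that it essentially cannot, whatever the problems are.

Take any $M$ finite problems with minimax regrets $V_1,\dots,V_M$, and let the learner act in one of them per round at a price set by the adversary. The minimax regret of the combined problem is at least
$$\frac12\max_{n_1+\dots+n_M\le T}\ \sum_{i=1}^M V_i(n_i).$$
A black-box master matches this bound, plus an unavoidable $\sqrt{MT}$. It loses a constant factor when the $V_i$ grow polynomially and a factor $\log T$ in general. No formula in the orders of the $V_i$ can remove that logarithm. We also determine the attainable trade-offs between the regrets to the different problems.

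## 1 Introduction

We consider a learner who faces several bandit problems, may act in only one of them on each round, and wants to compete with the best decision in any of them.

Think of a platform with one display slot and several product lines, each posing its own learning problem. The platform can obtain an optimal algorithm for each line and combine these with a master such as CORRAL (Agarwal et al., 2017). It could instead design one algorithm around the structure of all the problems. For which problems does the second approach pay?

Existing lower bounds for masters do not answer this. Lattimore (2015), Pacchiano et al. (2020) and Marinov and Zimmert (2021) construct particular problems on which combining is expensive. To rule out savings on *every* collection of problems, we need a direct-sum theorem, which derives the hardness of the whole from the minimax regrets of the parts alone.

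The closest work proves such statements for particular parts. Chen et al. (2024) treat disjoint unions of cliques and certain other feedback graphs. Ito (2024) and Chase et al. (2025) treat unions of binary prediction problems, and the latter thereby settle the minimax regret of bandits with expert advice. These proofs fill all parts but one with a *null instance* and show that the remaining part is hard to detect. A general problem has no null instance. Its optimal value may even be known in advance, so that there is nothing to detect.

We give an argument that needs no null instance and no change of measure. Every part runs its own hardest environment, priced so that all parts look equally good. The adversary withdraws a part as soon as the learner has finished paying to learn it. The learner is left searching for the one part that will not be withdrawn.

**Theorem 1 (informal).** *For any finite problems, the minimax regret of their sum is $\max_{\sum_i n_i\le T}\sum_iV_i(n_i)+\sqrt{MT}$, up to a factor $O(\log T)$. The factor is constant when the $V_i$ grow polynomially. A black-box master attains the upper bound.*

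Section 2 defines the sum. Section 3 explains its assumptions and presents the adversary and the master. Section 4 states the results, and Section 5 applies them to policy classes, feedback graphs and the two open problems of Agarwal et al. (2017). The main proofs are in the appendices.

## 2 Formal Setup

A *problem* $P$ has a finite decision set $\Theta$ and a finite set $\Omega$ of hypotheses. Each $\omega\in\Omega$ specifies a comparator $\theta_\omega\in\Theta$ and a finite set $\mathcal A_\omega$ of *moves*. A move is a context $x$ together with a finitely supported distribution over pairs $(f,\sigma)$. Here $f:\Theta\to[0,1]$ is a loss function and $\sigma$ is an optional signal function on $\Theta$.

The environment secretly fixes $\omega$. Then, on each round:

1. it picks a move in $\mathcal A_\omega$, as a randomized function of the past, and shows its context;
2. the learner picks $\theta_t$;
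3. $(f_t,\sigma_t)$ is drawn from the move, and the learner observes $f_t(\theta_t)$ and $\sigma_t(\theta_t)$.

The minimax regret over $n$ rounds is
$$V(n)=\min_{\text{learner}}\ \max_{\text{environment}}\ \mathbb E\Big[\sum_{t=1}^n f_t(\theta_t)-f_t(\theta_\omega)\Big].$$
By Kuhn's theorem, we may assume that a learner samples each decision afresh from a distribution determined by its history.

We assume that each $\mathcal A_\omega$ contains a *neutral* move, under which $\theta_\omega$ minimizes the expected loss. The zero loss function is an example. Padding with neutral moves and restarting give
$$V(0)=0,\qquad V(n)\le V(n+1)\le V(n)+1,\qquad V(m+n)\le V(m)+V(n).$$

**Example 1.** Let $\Omega=\Theta$, and let every $\mathcal A_\omega$ be the same set of context–loss pairs. This gives pseudo-regret against an adaptive adversary, as in Agarwal et al. (2017). One move per hypothesis gives a structured stochastic bandit. One move per hypothesis and context gives a realizable contextual bandit with adversarial contexts. Signals encode full information and feedback graphs.

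**The sum.** In $P_1\oplus\dots\oplus P_M$, the environment fixes a hypothesis $\omega_i$ for each part. On each round it adaptively picks, for each part, a legal move and a *toll* $c_{t,i}\in[0,2]$. The learner sees all $M$ contexts and picks a part $i_t$ and a decision $\theta_t$ in it. It pays
$$\ell_t=f_{t,i_t}(\theta_t)+c_{t,i_t},$$
and observes that part's feedback and toll. Its regret to part $i$ is
$$\mathrm{Reg}_i=\mathbb E\Big[\sum_{t=1}^T\ell_t-f_{t,i}(\theta_{\omega_i})-c_{t,i}\Big].$$
Let $V_\oplus(T)$ be the minimax value of $\max_i\mathrm{Reg}_i$. Throughout, $2\le M\le T$ and $T\ge8$, and we write
$$S=\max\Big\{\sum_iV_i(n_i):\ n_i\in\mathbb Z_{\ge0},\ \sum_in_i\le T\Big\}.$$

## 3 Assumptions, Adversary and Algorithm

### 3.1 Why Tolls and Adaptivity Are Needed

Tolls express that the learner does not know beforehand how the parts compare. In standard adversarial problems they are simply absorbed into the losses (Section 5.2). For general problems, neither the tolls nor their adaptivity can be dropped.

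The *needle problem* has $\Theta=\Omega=[K]$, $\theta_\omega=\omega$, and a single move per hypothesis, with loss $f(\theta)=\mathbf 1\{\theta\ne\omega\}$. It satisfies $V(n)=\Theta(\min\{n,K\})$ and $V(K)=(K-1)/2$.

**Proposition 2.** *Let $K\ge 8$ be a cube, and take the sum of $K$ needle problems with $T=K^2$, so that $S\ge T/4$. With zero tolls, regret $\sqrt T$ is attainable. With unknown tolls fixed in advance, regret $O(T^{5/6}\sqrt{\log T})$ is attainable.*

### 3.2 Our Adversary

Fix a problem and a horizon $n$. By von Neumann's theorem, there is a prior over environments under which the best learner has expected regret exactly $V(n)$. A *state* $s$ of this Bayesian game consists of the learner's transcript and the context of the pending move. Let
$$\mu(s)=\mathbb E[f(\theta_\omega)\mid s]$$
be the comparator's posterior expected loss on that move.

Given horizons $n_j$ and levels $\lambda_j\in[1,2]$, the adversary starts an independent copy of this game, with horizon $n_j$, in each part $j$. Part $j$ is *open* until it has been chosen $n_j$ times, and is *closed* afterwards.

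- An open part in state $s_j$ presents its pending move with toll $\lambda_j-\mu_j(s_j)$.
- Only the chosen part advances. The other open parts present the same move again on the next round.
- A closed part presents a neutral move with toll $2$.

The tolls of open parts depend only on what the learner has seen, so they leak nothing. They also hold the comparator of an open part $j$ at expected loss exactly $\lambda_j$, however long the learner ignores that part.

Freezing the unchosen parts is an idea of Chase et al. (2025). The tolls resemble the fair charges in Weber's (1992) proof of the Gittins index theorem. The final averaging step of our proof is the known solution of a search game with inspection costs (see Lidbetter, 2013).

### 3.3 Our Algorithm

The master takes $\gamma\in(0,\frac12]$, integers $n_i\in[T]$ and numbers $a_i\ge\sqrt{n_i}$. Put $\pi_i=n_i/T$ and
$$h(y)=y-1-\frac{y^\gamma-1}{\gamma},\qquad \psi(p)=128\sum_ia_i\,h\Big(\frac{p_i}{\pi_i}\Big),\qquad g_i(y)=\frac{a_i}{y}\Big(\frac y{\pi_i}\Big)^\gamma .$$
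Let $D$ be the Bregman divergence of $\psi$. As $\gamma\to0$, $\psi$ becomes a weighted version of CORRAL's log barrier.

**Algorithm 1.** Set $p_1=\arg\min_{p\in\Delta_M}\psi(p)$ and $q_{0,i}=\pi_i$. On round $t$:

1. For each $i$, let $q_{t,i}$ be the largest of $q_{t-1,i},\,q_{t-1,i}/2,\,q_{t-1,i}/4,\dots$ that is at most $p_{t,i}$. Set $b_{t,i}=11\big(g_i(q_{t,i})-g_i(q_{t-1,i})\big)$.
2. For each $i$, start a fresh minimax learner for $P_i$ with horizon $\lceil q_{t,i}T\rceil$ if $t=1$, if $q_{t,i}\ne q_{t-1,i}$, or if the current instance has used up its horizon.
3. Sample a suggestion $\theta_t^i$ from each instance. Draw $i_t\sim p_t$ and play $(i_t,\theta_t^{i_t})$.
4. With probability $q_{t,i_t}/p_{t,i_t}$, *keep* the round by adding it to the history of instance $i_t$. No other history changes.
5. Set $\hat\ell_{t,i}=(\ell_t+1/a_i)\mathbf 1\{i=i_t\}/p_{t,i}$ and $p_{t+1}=\arg\min_{p\in\Delta_M}\langle p,\hat\ell_t-b_t\rangle+D(p,p_t)$.

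The ingredients are known. Cancelling a starved learner's regret with negative regret is due to Agarwal et al. (2017), and doing so with bonuses and a Tsallis regularizer is due to Foster et al. (2020). Discarding feedback to make a learner stable appears in Jin et al. (2023). We arrange these ingredients to handle parts with arbitrary and different regret curves.

## 4 Main Results

Let $\Gamma$ be the infimum of $\kappa/\gamma$ over all $\kappa\ge1$ and $\gamma\in(0,\frac12]$ such that
$$V_i(m)\le\kappa\,(m/n)^\gamma\,V_i(n)\qquad\text{for all } i \text{ and } 1\le m\le n\le T.\tag{1}$$
Monotonicity gives (1) with $\kappa=e$ and $\gamma=1/\ln T$, so **$\Gamma\le e\ln T$ always**. If $V_i(n)=\Theta(\min\{n,d_in^{\beta_i}\})$ with exponents bounded away from zero, then $\Gamma=O(1)$.

**Theorem 3 (direct sum).** *For all problems $P_1,\dots,P_M$,*
$$\max\Big\{\frac S2,\ \frac{\sqrt{MT}}{20}\Big\}\ \le\ V_\oplus(T)\ \le\ O\big(\Gamma\,(S+\sqrt{MT})\big).$$
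*The implied constant is absolute, and Algorithm 1 attains the upper bound. The lower bound $S/2$ holds even if each round's tolls are announced before the learner acts. It also holds for problems whose feedback consists of the signal alone.*

Thus the learner pays as if the adversary could decide how many rounds it spends in each part, although that choice belongs to the learner.

A learner may also prefer some parts to others. To describe what it can achieve, define
$$C_i(\epsilon)=\max_{0\le n\le T}\big(V_i(n)-\epsilon n\big),\qquad C_i^+(\epsilon)=\max_{0\le n\le T}\big(V_i(n)+\sqrt n-\epsilon n\big).$$

**Theorem 4 (trade-offs).** *Let $B_1,\dots,B_M>0$.*

*(a) If some learner guarantees $\mathrm{Reg}_i\le B_i$ for all $i$, then $\sum_jC_j(2B_j/T)\le3\min_iB_i$.*

*(b) If all $B_i<T/2$ and $\sum_jC_j^+(B_j/T)\le\min_iB_i$, then Algorithm 1 guarantees $\mathrm{Reg}_i=O(\Gamma B_i)$ for all $i$.*

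The two conditions agree up to constants whenever $V_i(n)=\Omega(\sqrt n)$ for all $i$. In that case the separate minimax regrets determine the attainable regret vectors up to a factor $O(\Gamma)$.

Finally, the logarithm that remains for slowly growing regret curves is real.

**Theorem 5.** *Let $K$ be a large fourth power and $T=K^{5/4}$. Let $P_0$ have one decision and zero loss. There are problems $Q$ and $Q'$, both with $V(n)=\Theta(\min\{n,K\})$ for all $n\le T$, such that $Q\oplus P_0$ has minimax regret $\Theta(K)$ and $Q'\oplus P_0$ has minimax regret $\Theta(K\log T)$.*

## 5 Applications

### 5.1 The Price of Corralling on Every Problem

Agarwal et al. (2017) ask whether a master can depend only logarithmically on $M$, and whether it can inherit the rates of all its base algorithms at once. The lower bounds cited in Section 1 give particular hard cases. For unrelated parts, the obstruction turns out to be universal.

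**Corollary 6.** *For $M$ copies of any problem, with $M$ dividing $T$,*
$$\tfrac12M\,V(T/M)\ \le\ V_\oplus(T)\ \le\ O\big(\Gamma\,(M\,V(T/M)+\sqrt{MT})\big).$$

This follows from Theorem 3, since subadditivity gives $S\le\sum_i\lceil n_iM/T\rceil V(T/M)\le2MV(T/M)$ for the maximizing $n_i$. Every problem with regret $\Theta(n^\beta)$ and $\beta\in[\frac12,1)$ therefore has corralling overhead $\Theta(M^{1-\beta})$.

**Corollary 7.** *Let $P_1$ be arbitrary, and let $V_2(n)\ge cn^\beta$ for all $n\le T$, with constants $c>0$ and $\beta\in(\frac12,1)$. Any learner for $P_1\oplus P_2$ that guarantees $\mathrm{Reg}_1=O(\sqrt T)$ has worst-case $\mathrm{Reg}_2=\Omega(T^{3/2-1/(2\beta)})$.*

To see this, apply Theorem 4(a) with $B_1=\Theta(\sqrt T)$ and evaluate $C_2$ at $n=\lceil(6B_1/c)^{1/\beta}\rceil$. This gives $B_2\ge3TB_1/(2n)$. In particular, CORRAL's deterioration from $T^{2/3}$ to $T^{3/4}$ is forced in a sum for every problem of minimax rate $T^{2/3}$.

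### 5.2 Policy Classes and Feedback Graphs

In these two settings the statement involves no tolls. Losses lie in $[0,1]$ and the adversary is adaptive.

**Corollary 8.** *Let $\Pi_1,\dots,\Pi_M$ be any policy classes on finite context spaces. Suppose they use disjoint finite action sets and read separate components of the context. The contextual bandit regret of $\bigcup_i\Pi_i$ is at least $S/6$ and at most $O(\Gamma(S+\sqrt{MT}))$.*

*The same lower bound holds for the disjoint union of any feedback graphs. The upper bound holds if every vertex has a self-loop.*

**Proof.** Randomly rounding the observed losses reduces $[0,1]$ losses to binary ones, so the parts are finite problems. The union is the sum with zero tolls, which gives the upper bound. Conversely, $(f+c)/3$ is a legal loss in the union, and a learner in the sum can compute the resulting feedback. ∎

Chen et al. (2024) prove lower bounds of this shape in terms of specific graph parameters, and theirs hold against oblivious adversaries. Corollary 8 needs adaptivity, but it uses the true minimax regret of each component at every horizon.

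**Corollary 9.** *Let $P_i$ be online binary classification with any class, on a finite domain, of Littlestone dimension $L_i\ge1$. Then*
$$V_\oplus(T)=\Theta\Big(\min\Big\{T,\ \sqrt{T\textstyle\sum_iL_i}\Big\}\Big).$$

**Proof.** We have $V_i(n)=\Theta(\min\{n,\sqrt{L_in}\})$ (Ben-David et al., 2009; Alon et al., 2021), so $\Gamma=O(1)$. Cauchy–Schwarz bounds $S$ from above. For the lower bound, take $n_i=\lfloor TL_i/\sum_jL_j\rfloor$ if $T\ge\sum_jL_j$. Otherwise take any $n_i\le L_i$ summing to $T$. ∎

As a special case, split $N\ge2K$ experts into $\lfloor K/2\rfloor$ equal groups, each advising on its own pair of actions. Then $L_i=\Theta(\log(N/K))$, and absorbing the tolls gives regret $\Omega(\sqrt{KT\log(N/K)})$ for $T\ge K\log(N/K)$. This is the theorem of Chase et al. (2025).

## 6 Conclusion and Open Problems

For unrelated problems and adaptive adversaries, minimax regrets add over the worst split of the horizon. Knowing the structure of the problems improves on a black-box master by at most a factor $O(\Gamma)$.

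Two cases remain open. The first is overlapping parts, such as nested policy classes, where playing one part teaches the learner about another. The second is oblivious adversaries and i.i.d. contexts, where parts cannot be frozen. Proposition 2 shows that the formula can fail against an oblivious adversary, and it would be interesting to characterize the problems for which it survives.

## Appendix A. Proofs of the Lower Bounds

Consider the $n$-round Bayesian game of Section 3.2. Let $U(s)$ be the least expected regret that a learner can incur in the rounds remaining from state $s$, with $U=0$ once the game has ended.

**Lemma 10.**

*(i) The initial state $s_0$ satisfies $\mathbb E\,U(s_0)=V(n)$.*

*(ii) If $r$ rounds remain in state $s$, then $U(s)\le V(r)\le\min\{r,V(n)\}$.*

*(iii) If a decision $\theta$ leads from $s$ to the random state $s'$, then*
$$\mathbb E[f(\theta)+U(s')\mid s,\theta]-\mu(s)\ \ge\ U(s).$$

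**Proof.** Part (i) is the defining property of the prior, and (iii) is Bellman's inequality. For (ii), the posterior given $s$ is a mixture of legal environments for an $r$-round game. A minimax learner for horizon $r$ has regret at most $V(r)$ against each of them. ∎

Now run the adversary of Section 3.2 for $T$ rounds against a learner who guarantees $\mathrm{Reg}_j\le B_j$ for all $j$. All expectations below refer to this run. We use the following notation.

- $\mathcal G_t$ is the learner's history after round $t$, including the next contexts and tolls.
- $U_{t,j}$ is the value of $U_j$ at the state of part $j$ after round $t$. It is zero if the part is closed.
- $\tau_j$ is the round on which part $j$ closes, or $T$ if it never does.

**Lemma 11.**

*(a) Given $\mathcal G_{t-1}$ and the learner's choice of an open part $j$ and a decision in it, $\ell_t-\lambda_j+U_{t,j}-U_{t-1,j}$ has nonnegative expectation.*

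*(b) For each $j$ with $n_j\ge1$, we have $B_j\ge\mathbb E\sum_{t\le\tau_j}(\ell_t-\lambda_j)$.*

**Proof.** The hidden variables of different parts are independent. The learner's choices and the tolls depend on them only through the observed history. The likelihood of a history therefore factors over the parts. Hence, given $\mathcal G_{t-1}$, the posterior of an open part $j$ is its posterior given $s_j$ in its own game. Since its toll is $\lambda_j-\mu_j(s_j)$, claim (a) is Lemma 10(iii).

For the same reason, the comparator of an open part $j$ has conditional expected loss $\lambda_j$, toll included, whether or not $j$ is chosen.

For (b), consider the environment that follows the adversary through round $\tau_j$. Afterwards it plays a neutral move with toll $0$ in part $j$ and charges toll $2$ elsewhere. This is a mixture of legal environments, so the expected regret to part $j$ is at most $B_j$. The event $\{t\le\tau_j\}$ lies in $\mathcal G_{t-1}$, so the rounds up to $\tau_j$ contribute exactly $\mathbb E\sum_{t\le\tau_j}(\ell_t-\lambda_j)$. The later rounds contribute a nonnegative amount. ∎

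**Proof of the lower bounds in Theorem 3.** Fix horizons with $\sum_jn_j\le T$. Set $v_j=V_j(n_j)$ and $\lambda_j=1$. Let $w_t$ count the rounds up to $t$ on which a closed part is chosen. Such a round has $\ell_t\ge2$. Together with Lemma 11(a), this shows that
$$\ell_t-1-(w_t-w_{t-1})+\sum_k(U_{t,k}-U_{t-1,k})$$
has nonnegative expectation given $\mathcal G_{t-1}$. Sum over $t\le\tau_j$ and apply Lemmas 10(i) and 11(b). For every $j$ with $n_j\ge1$,
$$B_j\ \ge\ \mathbb E\Big[\sum_kv_k+w_{\tau_j}-\sum_kU_{\tau_j,k}\Big].\tag{2}$$

Let $\prec$ order the parts by closing time, with parts that never close placed last and ties broken by index. There are two cases.

- If $j$ closes, every part $k\preceq j$ is closed at time $\tau_j$. Lemma 10(ii) then gives $\sum_kU_{\tau_j,k}\le\sum_{k\succ j}v_k$.
- If $j$ never closes, then $\tau_j=T$. The parts have $\sum_kn_k-(T-w_T)\le w_T$ rounds left in total, so Lemma 10(ii) gives $\sum_kU_{T,k}\le w_T$.

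In both cases the bracket in (2) is at least $\sum_{k\preceq j}v_k$. Multiplying by $v_j$ and summing over $j$ gives
$$\sum_jv_jB_j\ \ge\ \mathbb E\sum_j\sum_{k\preceq j}v_jv_k\ =\ \frac12\Big(\sum_jv_j\Big)^2+\frac12\sum_jv_j^2.\tag{3}$$
Hence $\max_jB_j\ge\frac12\sum_jv_j$, which proves $V_\oplus(T)\ge S/2$. The argument allowed the learner to see the tolls in advance, and it never used that the feedback contains the loss.

For the other bound, fix a hypothesis and a neutral move in each part. Use the tolls $1-\mathbb Ef_j(\theta_{\omega_j})+y_{t,j}$ with $y_t\in\{0,1\}^M$. A learner for this sum yields an $M$-armed bandit learner for the losses $y_t$, with no larger regret. For $2\le M\le T$, every such learner has worst-case regret at least $\sqrt{MT}/20$ (Auer et al., 2002). ∎

**Proof of Theorem 4(a).** Fix $i$. For every $j$, write $\epsilon_j=2B_j/T$ and $C_j=C_j(\epsilon_j)\ge0$. For $j\ne i$, let $n_j$ attain $C_j$, taking $n_j=0$ if $\epsilon_j\ge1$. When $n_j\ge1$, set $\lambda_j=2-\epsilon_j$.

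Part $i$ is closed from the start, with one change. It uses a fixed hypothesis, a fixed neutral move and the toll $2-\mathbb Ef_i(\theta_{\omega_i})$. Every closed part still costs at least $2$ in expectation, and the comparator of part $i$ costs exactly $2$. Lemma 11 is unaffected.

Let $r_{t,j}$ be the number of rounds left in part $j$ after round $t$, and put $\Phi_{t,j}=U_{t,j}-\epsilon_jr_{t,j}$ for $j\ne i$. Lemma 10 gives $\mathbb E\,\Phi_{0,j}=C_j$ and $\Phi_{t,j}\le C_j$. Moreover, $\Phi_{t,j}=0$ once $j$ is closed.

By Lemma 11(a), the quantity $\ell_t-2+\sum_{j\ne i}(\Phi_{t,j}-\Phi_{t-1,j})$ has nonnegative conditional expectation. So for every stopping time $\tau\le T$,
$$\mathbb E\sum_{t\le\tau}(\ell_t-2)\ \ge\ \sum_{j\ne i}C_j\Pr[j\text{ is closed after round }\tau]\ \ge\ 0.\tag{4}$$

Suppose $n_j\ge1$. Lemma 11(b) and (4) with $\tau=\tau_j$ give
$$B_j\ \ge\ \epsilon_j\,\mathbb E\tau_j\ \ge\ 2B_j\Pr[j\text{ never closes}].$$
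Thus every part closes with probability at least $\frac12$. Now (4) with $\tau=T$ gives $B_i\ge\frac12\sum_{j\ne i}C_j$.

Finally, (3) with $n_i=T$ and all other horizons zero gives $B_i\ge V_i(T)\ge C_i$. Therefore $\sum_jC_j\le3B_i$. ∎

## Appendix B. Proofs of the Upper Bounds

In the next two lemmas, assume that the parameters of Algorithm 1 satisfy
$$V_i(m)\le a_i(m/n_i)^\gamma\qquad\text{for all } i \text{ and } 1\le m\le n_i.\tag{5}$$
Write $A=\sum_ja_j$ and $\ell_{t,i}=f_{t,i}(\theta_t^i)+c_{t,i}\in[0,3]$.

**Lemma 12.** *For every $i$,*
$$\mathbb E\sum_t\big(f_{t,i}(\theta^i_t)-f_{t,i}(\theta_{\omega_i})\big)\ \le\ 11\,\mathbb E\,g_i(q_{T,i}).$$

**Proof.** Condition on the history at the start of a phase in which $q_{t,i}=q$. We show that the phase contributes at most $3g_i(q)$.

If $qT<1$, it contributes at most $T\le Ta_in_i^{-\gamma}=g_i(1/T)\le g_i(q)$.

Otherwise let $m=\lceil qT\rceil\le\min\{2qT,n_i\}$. Each round of the phase is kept for part $i$ with probability $q$, independently of that round's move, suggestion and outcome. The expected regret of the phase is therefore $1/q$ times that of its kept rounds.

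The kept rounds of one instance form a legal play of $P_i$. Indeed, an adaptive environment can simulate all the other rounds itself, since the instance's suggestions are fresh samples from a function of its history. If the instance is stopped early, pad its game with neutral moves, which add nonnegative expected regret. So each instance, conditionally on the history at its creation, has expected regret at most $V_i(m)$ on its kept rounds.

The expected number of instances in the phase is at most $1+qT/m\le2$. By (5), the phase contributes at most $2V_i(m)/q\le2\sqrt2\,g_i(q)\le3g_i(q)$.

From one phase to the next, $g_i(q)$ grows by a factor of at least $\sqrt2$. The lemma follows because $3/(1-2^{-1/2})<11$. ∎

**Lemma 13.** *For every $i$,*
$$\mathbb E\sum_t(\ell_t-\ell_{t,i})\ \le\ \frac{225A}{\gamma}+\frac{140\,Ta_i}{n_i}-11\,\mathbb E\,g_i(q_{T,i}).$$

**Proof.** Since $h'(0+)=-\infty$, all the $p_{t,j}$ are positive.

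*Bonuses.* If $b_{t,j}>0$, then $p_{t,j}<2q_{t,j}$, and $q_{t,j}=\pi_j2^{-k}$ for a new value of $k\ge1$. Hence
$$b_{t,j}\le22\,g_j(p_{t,j}),\qquad \sum_t\langle p_t,b_t\rangle\le22A\sum_{k\ge1}2^{-k\gamma}\le\frac{32A}{\gamma}.\tag{6}$$

*One step.* Put $z_t=\hat\ell_t-b_t$. The optimality condition for $p_{t+1}$ gives
$$\langle p_t-e_i,z_t\rangle\le D(e_i,p_t)-D(e_i,p_{t+1})+\delta_t,\qquad \delta_t=\langle p_t-p_{t+1},z_t\rangle-D(p_{t+1},p_t).$$
A direct calculation shows that $D(y,p)=128\sum_jp_j\,g_j(p_j)\,h(y_j/p_j)$.

Let $\phi(w)=\sup_{r>0}\{(1-r)w-h(r)\}$. For $w>-1$, the supremum is attained at $r=(1+w)^{-1/(1-\gamma)}$. So $\phi(0)=\phi'(0)=0$, and for $w\ge-\frac12$,
$$\phi''(w)=\tfrac1{1-\gamma}(1+w)^{-1-1/(1-\gamma)}\le16.$$
Thus $\phi(w)\le8w^2$ on that range. By (6), we may apply this with $w=z_{t,j}/(128g_j(p_{t,j}))$, which yields
$$\delta_t\ \le\ \sum_j\frac{p_{t,j}z_{t,j}^2}{16g_j(p_{t,j})}\ \le\ \sum_j\frac{p_{t,j}\hat\ell_{t,j}^2}{16g_j(p_{t,j})}+2\langle p_t,b_t\rangle.$$
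Since $\ell_t+1/a_j\le4$, the conditional expectation of $p_{t,j}\hat\ell_{t,j}^2$ is at most $16$. Also $1/g_j(y)=y^{1-\gamma}\pi_j^\gamma/a_j\le(y+\pi_j)/a_j$, and $T\sum_j\pi_j/a_j=\sum_jn_j/a_j\le A$. Therefore
$$\mathbb E\sum_t\langle p_t-e_i,z_t\rangle\ \le\ D(e_i,p_1)+A+\mathbb E\sum_{t,j}\frac{p_{t,j}}{a_j}+2\,\mathbb E\sum_t\langle p_t,b_t\rangle.\tag{7}$$

*Summing up.* By unbiasedness and telescoping, the left side of (7) equals
$$\mathbb E\Big[\sum_t(\ell_t-\ell_{t,i})+\sum_{t,j}\frac{p_{t,j}}{a_j}-\frac T{a_i}-\sum_t\langle p_t,b_t\rangle+11g_i(q_{T,i})-11g_i(\pi_i)\Big].$$
Because $p_1$ minimizes $\psi\ge0$, we have $D(e_i,p_1)\le\psi(e_i)\le128(A/\gamma+Ta_i/n_i)$. Finally, $T/a_i\le Ta_i/n_i=g_i(\pi_i)$. Substituting these bounds and (6) into (7) proves the lemma. ∎

Adding the two lemmas gives
$$\mathrm{Reg}_i\le225\Big(\frac A\gamma+\frac{Ta_i}{n_i}\Big).\tag{8}$$

**Proof of Theorem 4(b).** Let $W_j(n)=V_j(n)+\sqrt n$ and $\epsilon_j=B_j/T<\frac12$. The hypothesis gives $W_j(T)\le C_j^+(\epsilon_j)+B_j\le2\epsilon_jT$. So there is a least $n_j\in[T]$ with $W_j(n_j)\le2\epsilon_jn_j$, and $n_j\ge2$ because $W_j(1)\ge1$.

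By minimality, $C_j^+(\epsilon_j)\ge W_j(n_j-1)/2$. Hence
$$W_j(n_j)\le W_j(n_j-1)+2\le3W_j(n_j-1)\le6\,C_j^+(\epsilon_j).$$
Take $\kappa$ and $\gamma$ as in (1), and set $a_j=\kappa W_j(n_j)$. Then (5) holds, $A\le6\kappa\min_jB_j$, and $Ta_i/n_i\le2\kappa B_i$. By (8), $\mathrm{Reg}_i\le1800(\kappa/\gamma)B_i$. ∎

**Proof of the upper bound in Theorem 3.** Let $B=2(S+\sqrt{MT})$. Regret never exceeds $3T$, so we may assume that $B<T/2$.

Take any integers $0\le n_j\le T$. Starting from singletons, merge groups of indices as long as some two groups have total size at most $T$. At most one final group has size at most $T/2$, so there are at most $1+2\sum_jn_j/T$ groups. Each group contributes at most $S+\sqrt{MT}=B/2$ to $\sum_jW_j(n_j)$. Therefore
$$\sum_j\Big(W_j(n_j)-\frac BTn_j\Big)\le\frac B2.$$
This shows that $\sum_jC_j^+(B/T)\le B$, and Theorem 4(b) applies with all $B_i=B$. ∎

## Appendix C. Omitted Details for the Examples

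**Proof of Proposition 2.** With zero tolls, search one part exhaustively and then stay on its needle.

With tolls fixed in advance, use the standard blocking argument with $E=K^{2/3}$ epochs of length $K^{4/3}$. In each epoch, assign $K$ distinct uniformly random rounds to the $K$ parts and read their tolls. This gives an unbiased estimate in $[0,2]$ of each part's average toll over the epoch.

Run exponential weights over epochs on these estimates, and use the part it selects on the remaining rounds. Reading tolls and finding the selected part's needle cost $O(K)$ per epoch. The regret is $O(EK+T\sqrt{\ln K/E})=O(T^{5/6}\sqrt{\log T})$. ∎

**Proof of Theorem 5.** Let $Q$ be the needle problem. In $Q\oplus P_0$, finding the needle and then running a two-armed bandit algorithm costs $O(K+\sqrt T)=O(K)$. Theorem 3 gives the matching lower bound.

The problem $Q'$ has $\Theta=\Omega=[2T]$ and $\theta_\omega=\omega$. Under every hypothesis, each $u\in[2T]$ is a legal move. Its loss is $\mathbf 1\{\theta\ne u\}$, and its signal announces $u$ with probability $1/K$ and is blank otherwise.

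*The regret of $Q'$.* Suppose a uniformly random $u$ is repeated. Call it *found* once the learner plays it or sees it announced. Each play finds it with conditional probability at most $1/T+1/K\le2/K$. Hence $V(n)=\Omega(\min\{n,K\})$.

For the upper bound, keep a list of the announced values. After the $k$th announcement, restart on this list a bandit algorithm with pseudo-regret $O(\sqrt{kT})$ against adaptive adversaries (Audibert and Bubeck, 2010). Until $\omega$ is announced, only rounds with move $\omega$ have positive regret, and there are at most $K$ of these in expectation. The number $N$ of announcements is binomial with mean $T/K$. So the remaining regret is $O(\sqrt T\,\mathbb EN^{3/2})=O(T^2/K^{3/2})=O(K)$.

*The regret of $Q'\oplus P_0$.* Theorem 3 gives the upper bound $O(K\log T)$. For the lower bound, put toll $0$ on $Q'$ and toll $\frac12$ on $P_0$. Use consecutive epochs of lengths $T_k=8^k\lceil K\ln T\rceil$ for $k=1,\dots,L$, where $L=\Theta(\log T)$ is the number that fit in the horizon.

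In epoch $k$, repeat a fresh uniform value $u_k$ until it is found. On all other rounds, use a fresh uniform move. Every play of $Q'$ then has conditional expected loss at least $1-1/T\ge\frac34$.

Suppose that every $u_k$ is found during its epoch with probability at least $\frac12$. Then each epoch contains at least $K/4$ plays of $Q'$ in expectation, and the regret to $P_0$ is at least $LK/16$.

Otherwise, choose a $k$ for which this fails. Take $\omega=u_k$, and change the environment so that it repeats $u_k$ forever from the start of epoch $k$. The two runs agree until $u_k$ is found or epoch $k$ ends. With probability more than $\frac12$, the learner therefore pays at least $\frac12$ on every round of epoch $k$. The comparator pays at most $\sum_{j<k}T_j\le T_k/7$ in total. The regret to $Q'$ is at least $T_k/4-T_k/7=\Omega(K\log T)$. ∎
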